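# Universal hmMDPs: Managing Full-Support MDPs with Linearly Many Wrong Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive management problems are often solved as hidden model MDPs (hmMDPs), in which a manager plans optimally against a finite set of candidate models, one of which is assumed to be true. We show that designing the candidates can remove this assumption. Consider a problem with $|X|\ge24$ states, $|A|\ge2$ actions, and a known reward whose action costs are moderate relative to the differences between states. Given $\rho,\varepsilon>0$, we construct $O(|X||A|)$ models and a prior with the following property. On every MDP whose transition probabilities are all at least $\rho$, the optimal hmMDP strategy settles on an $\varepsilon$-optimal policy within polynomially many steps, with probability at least $1-\varepsilon$. The number of models does not depend on $\varepsilon$, $\rho$ or the discount factor. For large $X$ it is smaller than the number of unknown probabilities. The proof makes Bayes' rule and optimal planning execute a counter program, and the models are not meant to be plausible.

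We add two results for non-constant rewards that depend only on the state. First, $O(N/\varepsilon)$ simple models match, within $\varepsilon$, the long-run reward that any of $N$ given policies sustains with a known slack, even under hidden or drifting dynamics. Second, no finite set of full-support models guarantees exact long-run optimality on all full-support MDPs.

## Introduction

Adaptive management treats each decision about an ecosystem as a chance to learn how that ecosystem works (Walters and Hilborn 1978). Chadès et al. (2012) formalized it as a *hidden model MDP*. The state is observed, the dynamics are one of finitely many models, and the manager acts optimally given a Bayesian belief over these models. Their Assumption 1 states that the real system is one of the listed models. They regard this as unrealistic and leave its removal as an open challenge. As a practical remedy, they suggest listing one model per management option.

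Most work on this difficulty tries to place a model near the truth. A grid over the $|X|(|X|-1)|A|$ unknown probabilities has exponentially many points. Wang et al. (2012) sample the models from a prior, and obtain a guarantee that holds on average over that prior and depends on the size of the computed policy. The sensitivity bounds of Simchowitz et al. (2021) require priors that are close in total variation, and they grow with the horizon. Continuous priors (Poupart et al. 2006) leave the finite framework. Esponda and Pouzo (2021) describe the steady states of a planner whose models are all wrong, but these need not be good ones. The closest work is that of Pascal et al. (2021), who derive a small model set for two-state problems without expert input and assess it on case studies and random instances. We know of no earlier model set of polynomial size that guarantees near-optimal long-run behaviour on each MDP in a full-dimensional class.

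In this paper we prove that a constant number of models per state-action pair is enough, whatever the required accuracy. The result needs at least 24 states, moderate action costs, and a known positive lower bound on the true transition probabilities. The planner is left unchanged. It uses the true reward and discount factor, applies Bayes' rule, and has no memory other than its belief.

Our models do not try to resemble the truth. They are chosen so that the manager's own transition counts serve as the registers of a computer. This computer runs experiments, performs value iteration, and then passes control to models that hold the resulting policy in place. Biasing a model class to steer a learner goes back at least to Kumar and Becker (1982). Leike and Hutter (2015) showed that a prior over history-dependent environments can force a Bayesian agent to follow a prescribed policy. Here every model is a stationary MDP on the manager's own states, so no model can store the state of a computation.

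### Case Study

The Gouldian finch problem of Chadès et al. (2012) illustrates our hypotheses. It has four actions. High persistence is worth 20 more than low persistence, and each intervention costs 5. Our condition on costs, (2) below, then holds for every discount factor $\gamma\ge0.87$.

The two-state version of that problem is below our size bound. The manager can meet the bound by appending the roll of a fair twelve-sided die to each observed state. This changes no optimal value and divides $\rho$ by 12. The models are then defined on the enlarged state space.

The next section recalls hmMDPs. We then state the main theorem and a limit on what can be achieved. The following section proves the theorem. We finish with a simpler construction for systems that need not be MDPs.

## hmMDPs

Let $X$ and $A$ be finite sets of states and actions. Let $r:X\times A\to[0,1]$ be the reward and $\gamma\in(0,1)$ the discount factor. We use the following terms.

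- A *kernel* $p$ gives transition probabilities $p(x'|x,a)$. It is *positive* if all of them are positive. $\mathcal P_\rho$ is the set of kernels whose entries are all at least $\rho$.
- $V_p$ is the optimal value function of $p$. The *gap* of $(x,a)$ in $p$ is $V_p(x)-r(x,a)-\gamma\, p(\cdot|x,a)\cdot V_p$.
- A *policy* is a map $\pi:X\to A$. It is *$\varepsilon$-optimal* for $p$ if $(1-\gamma)(V_p-V_p^\pi)\le\varepsilon$ in every state. This holds if every pair $(x,\pi(x))$ has gap at most $\varepsilon$.
- An *hmMDP* is a set $Y$ of $m$ models, with kernels $p_y$ and a prior $b_0$. All models share $r$ and $\gamma$. It is *positive* if $b_0$ and all the $p_y$ are positive.
- A *strategy* chooses an action given the state $x$ and the belief $b$. It is *optimal* if it attains the maximum in the hmMDP's Bellman equation at every $(x,b)$.

We run an optimal strategy on a real system whose kernel $p^*$ need not be any $p_y$. If $n(e)$ counts the past occurrences of the transition $e=(x,a,x')$, the belief is

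$$b(y)\ \propto\ b_0(y)\prod_e p_y(e)^{n(e)}.\tag{1}$$

All our control over the planner comes from one observation.

**Lemma 1.** *Let $\xi>0$ and $2^G>m/(\xi(1-\gamma))$. Let $W\subseteq Y$ satisfy $b(y)\ge2^Gb(y')$ for all $y\in W$ and $y'\notin W$. Suppose that a policy $\pi$ is optimal in every model of $W$, and that for each $a\ne\pi(x)$ the pair $(x,a)$ has gap at least $\xi$ in some model of $W$. Then $\pi(x)$ is the only optimal action at $(x,b)$.*

*Proof.* Let $\bar V=\sum_yb(y)V_{p_y}(x)$. Following $\pi$ forever earns at least $\bar V-b(Y\setminus W)/(1-\gamma)$. A strategy that begins with $a\neq\pi(x)$ earns at most $\bar V-\xi b(y)$ for some $y\in W$. Finally, $b(Y\setminus W)\le m2^{-G}b(y)<\xi(1-\gamma)b(y)$. □

## From hmMDPs to Universal hmMDPs

### Definition of a Universal hmMDP

**Definition 1.** *An hmMDP is $(\rho,\varepsilon,T)$-universal if the following holds for every $p^*\in\mathcal P_\rho$, every initial state and every optimal strategy. With probability at least $1-\varepsilon$, all actions from step $T$ onward are those of a single policy that is $\varepsilon$-optimal for $p^*$.*

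Let $\bar r(x)=\max_ar(x,a)$, and call $c(x,a)=\bar r(x)-r(x,a)$ the *cost* of $a$ at $x$. Let $\Delta=\max\bar r-\min\bar r$. We assume that

$$\Delta>0\quad\text{and}\quad c(x,a)\le\gamma^2\Delta/3\ \text{ for all }x,a.\tag{2}$$

Every non-constant reward that depends only on the state satisfies (2).

### Size of Universal hmMDPs

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $|X|\ge24$ and $|A|\ge2$, let $r$ and $\gamma$ satisfy (2), and let $\rho,\varepsilon\in(0,1)$. Then there is a positive $(\rho,\varepsilon,T)$-universal hmMDP with at most $C|X||A|$ models. The time $T$ is polynomial in $|X|$, $|A|$, $1/\rho$ and $1/\varepsilon$, and does not depend on $\gamma$. For rational data, the hmMDP can be written down in time polynomial in the input size, $1/\rho$ and $1/\varepsilon$.*

Since the number of models does not depend on $\rho$, the same bound covers all but an $\varepsilon$-fraction of MDPs under any distribution on positive kernels. For the uniform distribution, $\rho=\varepsilon/(|X|^3|A|)$ is enough, so $T$ remains polynomial.

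Some slack is unavoidable. The next result adapts the classical argument for incomplete learning (Rothschild 1974; Borkar and Varaiya 1979).

**Proposition 1.** *Let $|A|\ge2$, and let $r$ be a non-constant function of the state. For every positive hmMDP there are a positive kernel $p^*$ and an optimal strategy whose long-run average reward is, with positive probability, strictly below the best achievable under $p^*$.*

*Proof.* If all gaps vanish in all models, every strategy is optimal, including a constant action that is poor for some positive $p^*$.

Otherwise, merge identical models and take a model $y$ in which some pair has positive gap. Run a deterministic optimal strategy on $p_y$. If every pair were played infinitely often, the strong law of large numbers would give $b(y)\to1$. By the comparison in Lemma 1, the pair with positive gap would then stop being played. Hence there are a pair $(x,a)$ and an integer $N$ such that the event $\mathcal E$ that $(x,a)$ is played at most $N$ times has positive probability.

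Let $g$ and $h$ solve $g+h(\cdot)=r(\cdot)+\max_{a'}p_y(\cdot,a')\cdot h$, so that $g$ is the optimal average reward of $p_y$. Since $r$ is not constant, neither is $h$. Every row of $p_y$ therefore gives $h$ an expectation below $\max h$. Obtain $p^*$ by replacing row $(x,a)$ with a positive row that gives $h$ a larger expectation than all of these. By policy improvement and positivity, the optimal average reward of $p^*$ exceeds $g$.

On $\mathcal E$, the laws of the run under $p_y$ and $p^*$ are equivalent. So under $p^*$ the event $\mathcal E$ has positive probability, and on it the long-run average reward is almost surely at most $g$. □

## Solution Methods

We prove Theorem 1 in three stages. We first build models with prescribed likelihoods and gaps. We then build a small decision tree on transition counts that learns a good policy. Finally we turn the tree into an hmMDP.

Fix states $x^+$ and $x^-$ that maximize and minimize $\bar r$, a third state $z$, and two actions called $0$ and $1$. For $I\subseteq X$ write $n(I,a,x')=\sum_{x\in I}n(x,a,x')$. Put $u(x,a)=n(x,a,z)$ and $n_z=\sum_{x,a}u(x,a)$.

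### Models with Prescribed Likelihoods and Gaps

Let $\mu=\gamma\Delta/24$ and $\xi=\gamma\mu$. Let $\kappa$ be the least integer with $2^{-\kappa}\le\mu/(4|X|)$.

**Lemma 2.** *Let $E$ consist of all transitions into $z$, possibly together with one set $I\times\{a\}\times\{x'\}$, where $x'\ne z$ and $|X\setminus I|\ge4$. Let $k(e)\ge\kappa$ be integers, for $e\in E$. Let $Z\subseteq X\times A$ omit at least one action at each state. Then there is a positive kernel $p$ such that:*

- *$p(e)=2^{-k(e)}$ on $E$, and $p(e)\ge2^{-\kappa}$ off $E$;*
- *the gap is $\xi$ on $Z$ and $0$ off $Z$.*

*When $E$ contains only transitions into $z$, row $(x,a)$ of $p$ is determined by $(x,a)$, by $k(x,a,z)$, and by whether $(x,a)\in Z$.*

*Proof.* Write $v^\pm=\bar r(x^\pm)$. Let $w$ be the first state outside $I\cup\{z,x^+,x^-\}$, with $I=\emptyset$ if there is no extra set. Let $d$ vanish outside $w$.

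- If the extra set ends in $x^-$, put $d(w)=-12\mu$ and $\theta=v^+-9\mu$.
- Otherwise put $d(w)=12\mu$ and $\theta=v^-+2\mu$.

Let $v=\bar r+d$. We make the expectation of $v$ in row $(x,a)$ equal to

$$\tau(x,a)=\theta+\big(d(x)+c(x,a)-\xi\,1_Z(x,a)\big)/\gamma .$$

Then $r(x,a)+\gamma\,p(\cdot|x,a)\cdot v=v(x)+\gamma\theta-\xi1_Z(x,a)$. Hence $V_p=v+\gamma\theta/(1-\gamma)$, and the gaps are as required.

Each row has a low and a high *carrier*, normally $x^-$ and $x^+$. If the transition from the row to one of these belongs to $E$, then $w$ replaces that carrier. This never happens in a row at $w$.

We check that $\tau$ lies between the values of $v$ at the two carriers, at distance at least $\mu$ from each. By (2), $(c-\xi1_Z)/\gamma\in[-\mu,8\mu]$. For $x\ne w$ there are two cases.

- In the first case, $\tau\in[v^+-10\mu,\,v^+-\mu]$ and $v(w)\le v^+-12\mu$.
- In the second case, $\tau\in[v^-+\mu,\,v^-+10\mu]$ and $v(w)\ge v^-+12\mu$.

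For $x=w$ these intervals move by $\Delta/2$, down in the first case and up in the second. Since $\Delta\ge24\mu$, the claim holds in all cases.

Give each non-carrier its prescribed probability, or $2^{-\kappa}$ if none is prescribed. Solve for the two carrier probabilities so that the row sums to one and has expectation $\tau$. The span of $v$ is at most 2, so each carrier receives at least $(\mu-2|X|2^{-\kappa})/2\ge\mu/4\ge2^{-\kappa}$. □

### A Decision Tree that Learns

In a *score tree*, each internal node assigns to each child a *score*, which is an affine function of the counts $n$ with integer coefficients. Each leaf carries a policy. To *follow* the tree at a given step, descend from the root through the children of highest score, and act according to the leaf reached. In the runs considered below, the highest score is always unique.

**Lemma 3.** *There are integers $H,K,T$, polynomial in $|X|,|A|,1/\rho,1/\varepsilon$, and a score tree with the following properties.*

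*(i) It has bounded depth, $O(|X||A|)$ leaves and polynomially bounded coefficients.*

*(ii) On each path from the root to a leaf, at most one score involves transitions not ending in $z$. It involves them only through a term $-2n(I,a,x')$ with $|X\setminus I|\ge4$.*

*(iii) Suppose the tree is followed on $p^*\in\mathcal P_\rho$. With probability at least $1-\varepsilon/2$, the count $n_z$ reaches $K$ by step $T$, and at that moment there is an $\varepsilon$-optimal policy $\pi$ such that, for every $x$,*

$$\text{for }a\ne0:\ \ u(x,a)>H\iff a=\pi(x),\qquad\text{and}\qquad \pi(x)=0\ \Rightarrow\ \sum_{a\ne0}u(x,a)\le H.\tag{3}$$

*Proof.* By decreasing $\rho$, we may assume that $1/\rho$ is an integer. Put

$$\delta=\varepsilon\rho/8,\quad \eta=\delta\rho/4,\quad J=\lceil\rho^{-1}\ln(8/(\rho\varepsilon))\rceil,\quad R=\lceil8|X|^2/\eta^2\rceil .$$

The integers $L,B,H,K,T$ are fixed in Step 4.

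**Step 1: counters.** The *register* of a state $x$ is $u(x,1)$. To *tick* $x$ is to use the policy that plays $1$ at $x$ and $0$ elsewhere. This eventually increments the register of $x$ and changes no other register. A *counter* is the difference between the registers of two states, so it can be raised or lowered by ticking one of them.

We reserve 20 states. Six form the *control counters* `mode`, `pc` and `next`. Twelve form six *work counters*. The last two registers are the *flag* and the *selector*.

Apart from at most three spare states, the remaining states form two *banks*. Each bank consists of $\lfloor(|X|-20)/4\rfloor\ge|X|/27$ counters, called *words*. A *block* is either a bank or a single reserved or spare state. There are at most 25 blocks.

**Step 2: from programs to trees.** A *program* is a list of lines, numbered from 0, of three kinds. Below, $I$ is a block and $\ell$ is an integer affine function of the work counters and words.

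1. $c:=\ell$, where $c$ is a work counter or word that does not occur in $\ell$.
2. *If $F\ge0$ go to line $j$, else go to line $j'$.* Here $F=\ell$ or $F=n(I,a,x')-\ell$.
3. *Play $\pi'$ until $n(I,a,z)\ge\ell$.* Here $\ell$ involves only work counters. The policy $\pi'$ plays $a$ somewhere in $I$, and never plays $1$ at a state of a control or work counter.

The tree has two kinds of node.

- A *test* of $F\ge0$ has scores $0$ for yes and $-2F-1$ for no.
- A *switch* on $F$ has a child with score $2jF-j^2=F^2-(F-j)^2$ for each $j$ in a given finite set. It selects child $j$ when $F=j$.

To *move* a counter $c$ to $\ell$, we use two tests. They lead to a leaf that raises $c$ if $c<\ell$, to a leaf that lowers $c$ if $c>\ell$, and onward if $c=\ell$.

The root tests whether the flag exceeds $BR$. If so, we enter the *closing branch*, described in Step 3. Otherwise we test `mode`, which is always 0 or 1.

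- If `mode` is 1, move `pc` to `next`, then lower `mode`.
- If `mode` is 0, switch on `pc`. For a line of kind 1, move $c$ to $\ell$. For kind 2, test $F$. For kind 3, test the stopping condition, with leaf $\pi'$ on the answer no. Then move `next` to the number of the line to be executed next, and raise `mode`.

Following this tree executes the program, and each line contributes $O(1)$ leaves. A count $n(I,a,x')$ may grow while a line is executed, so a test involving it may change its answer, but at most once. A jump uses the answer at the moment `mode` is raised. Property (ii) holds by construction.

**Step 3: the program.**

*Warm-up.* We play every pair $(x,a)$ at a reserved or spare state at least $BR$ times.

- For the registers of the work counters, set each work counter to $BR$ and back to $0$.
- For the registers of the control counters, traverse a loop of at least two lines $BR$ times, then clear the work counters. Each traversal raises and lowers all three control counters.
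- For every other such pair, play $a$ at $x$ and $0$ elsewhere until $u(x,a)\ge BR$.

The flag and the selector now equal $BR$.

*Readings.* To *read* $n(I,a,x')$, try $k=0,1,2,\dots$ and return the first $k$ for which the test $n(I,a,x')\ge Bk$ fails.

*Estimates.* Let $h\in[0,1/\rho]^X$ be stored in both banks. To estimate $p^*(\cdot|x,a)\cdot h$ for a state $x$ in a bank $I$, we proceed as follows, taking $h$ from the other bank.

1. Read $n(I,a,x')$ for every $x'$, obtaining $k_{x'}$. Keep only $k_z$, $\sum k_{x'}$ and $\sum k_{x'}h(x')$.
2. Run an *experiment*. Play $a$ at $x$, an action other than $a$ on the rest of $I$, and $0$ outside $I$, until $n(I,a,z)\ge B(k_z+R+1)$.
3. Read again, obtaining $k'_{x'}$. Return $\sum(k'_{x'}-k_{x'})h(x')\big/\sum(k'_{x'}-k_{x'})$.
4. *Restore* the words of $I$, which the experiment may have changed, by copying the other bank.

If $x$ is reserved or spare, take $I=\{x\}$ and $k=0$, and perform only item 3.

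*Value iteration.* Define

$$Q_h(x,a)=r(x,a)+\gamma\big(p^*(\cdot|x,a)\cdot h-\rho h(z)\big).$$

Starting from $h=0$, perform $J$ synchronous updates $h\leftarrow\max_aQ_h(\cdot,a)$. Use the estimates above, clip to $[0,1/\rho]$, and use enough precision that rounding changes each $Q_h(x,a)$ by at most $\delta/2$. One more round of estimates gives a greedy policy $\pi$.

*Output.* To *pump* $(x,a)$ is to play $a$ at $x$ and $0$ elsewhere until $u(x,a)>H$. We pump exactly the pairs $(x,\pi(x))$ with $\pi(x)\ne0$, in an order that destroys no data still needed.

1. Pump the pairs with $\pi(x)\ne1$, and those at spare states. No counter changes.
2. Record whether $\pi(x)=1$ for each reserved state in the work counters, and for each bank state in the word to which that state belongs. Then visit the words in turn, loading each one and pumping its own states as required.
3. Let $f<2^{19}$ encode the set of reserved states, other than the selector, at which $\pi=1$. Raise the selector to $H+1+f$ if $\pi=1$ at its state, and to $BR+f$ otherwise. We count the first case as a pump.
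4. Raise the flag to $BR+1$.

The closing branch switches on the $2^{20}$ possible values of the selector. It examines in turn each state in the encoded set, and ticks that state while its register is at most $H$. Its last leaf plays $0$ everywhere. This branch does not consult any counter, so it can pump the control and work registers.

*Size of the program.* A word holds the records of at most 27 states. Each record contains two values of $h$ and an action. Apart from the words, the algorithm has $O(1)$ variables, which are polynomially bounded when the readings are.

The algorithm after the warm-up can therefore be run by one fixed Turing machine with a tape of logarithmic length. Such a machine is simulated by a fixed program on three counters, with polynomially bounded values and polynomial slowdown. Two counters hold the halves of the tape, and the third serves for multiplication and division (Minsky 1967; Fischer, Meyer, and Rosenberg 1968). The other three work counters are a temporary for increments and decrements, an address, and a datum.

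The machine reaches the words, the rounded rewards and parameters, the readings, the experiments and the pumps through chains of jumps on the address. There are $O(|X||A|)$ such operations, because there are at most 25 blocks. Each needs $O(1)$ lines. So the program has $O(|X||A|)$ lines, and (i) follows once the parameters are shown to be polynomial.

**Step 4: running time.** Regard the successors of each pair $(x,a)$ as an i.i.d. sequence drawn in advance. Consider two events.

- $\mathcal E_1$: for no pair $(x,a)$ is there a window of $L$ consecutive steps, among the first $T$, in which $a$ is chosen at every visit to $x$ and yet $(x,a,z)$ does not occur.
- $\mathcal E_2$: for every pair, every stretch of at least $BR$ consecutive successors among the first $T$ has an empirical distribution within $\eta$ of $p^*(\cdot|x,a)$ in $\ell_1$ norm.

Any two consecutive steps pass through $x$ and then, if $a$ is chosen, through $z$ with probability at least $\rho^2$. We will have $B\ge L$. Hoeffding's inequality and union bounds then show that $\mathcal E_1\cap\mathcal E_2$ fails with probability at most

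$$T|X||A|(1-\rho^2)^{\lfloor L/2\rfloor}+2T^2|X|^2|A|e^{-L}.\tag{4}$$

Assume both events hold. Each increment that the tree requests then takes at most $2L$ steps, allowing for one change of a test. Every state is also visited in every window of $L$ steps, since otherwise $\mathcal E_1$ would fail.

Call *bookkeeping* all steps other than the warm-up, the experiments, the moves of words during restorations, and the pumps. Put $U=C_1J|X||A|RL^2$, where $C_1\ge2^{20}$ is a large constant.

Up to step $BU$, every reading is at most $U+1$. While this is so, the whole program needs at most $T_0$ steps of bookkeeping. Here $T_0$ is polynomial in $|X|,|A|,1/\rho,1/\varepsilon,L$. It does not depend on $B$ or $H$, since during bookkeeping these numbers occur only in thresholds. Set

$$B=\max(T_0,L),\qquad H=BU,\qquad K=4|X|HL,\qquad T=(K+1)L .$$

The warm-up takes $O(|X||A|BRL)$ steps. When an experiment starts, $n(I,a,z)$ lies between $B(k_z-1)$ and $B(k_z+1)$, because at most $B$ steps have elapsed since it was read. The experiment therefore contains between $BR$ and $B(R+2)$ transitions $(x,a,z)$, and lasts $O(BRL)$ steps. The restoration undoes at most that many increments, and takes $O(BRL^2)$ steps.

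There are $(J+1)|X||A|$ estimates. For $C_1$ large, everything except the pumps thus takes at most $BU=H$ steps. By induction along the run, this also justifies the bound used on the readings, all of which precede the pumps.

The pumps take at most $3|X|HL$ steps, so the last leaf is reached by step $K$. At each state, at most $H$ increments of the $u(x,a)$ with $a\ne0$ occur outside pumps. Hence (3) holds from then on. The count $n_z$ reaches $K$ between steps $K$ and $T$.

Finally, $T$ is bounded by a fixed polynomial in $|X|,|A|,1/\rho,1/\varepsilon,L$. A polynomially large $L$ therefore makes (4) at most $\varepsilon/2$.

**Step 5: accuracy.** Consider one estimate. Let $\nu_{x'}$ count the transitions $(x,a,x')$ in its experiment. If $x$ is reserved or spare, count instead all such transitions before the estimate begins. In both cases $\sum\nu_{x'}\ge BR$.

Apart from the experiment, at most $B$ steps elapse between the start of the estimate and its last reading. During the experiment, $x$ is the only state of $I$ at which $a$ is played. Let $n^\circ$ be the initial value of $n(I,a,x')$. For a bank,

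$$n^\circ<Bk_{x'}\le n^\circ+2B,\qquad n^\circ+\nu_{x'}<Bk'_{x'}\le n^\circ+\nu_{x'}+2B .$$

Thus $|B(k'_{x'}-k_{x'})-\nu_{x'}|\le2B$, and the same bound holds for a single state.

After normalization, $k'-k$ and $\nu$ differ by at most $8|X|/R\le\eta$ in $\ell_1$ norm. By $\mathcal E_2$, the estimate errs by at most $2\eta/\rho=\delta/2$. Including rounding, each $Q_h(x,a)$ is computed to within $\delta$.

The weights $p^*(\cdot|x,a)-\rho1_z$ are nonnegative and sum to $1-\rho$. So $h\mapsto\max_aQ_h$ maps $[0,1/\rho]^X$ to itself and is a $(1-\rho)$-contraction. Its fixed point $h^*$ differs from $V_{p^*}$ by a constant, and the gaps of $p^*$ are $h^*(x)-Q_{h^*}(x,a)$. After $J$ updates,

$$\|h-h^*\|_\infty\le(1-\rho)^J/\rho+\delta/\rho\le\varepsilon/4 .$$

Every pair $(x,\pi(x))$ therefore has gap at most $2(\delta+\varepsilon/4)\le\varepsilon$. □

### From the Tree to an hmMDP

*Proof of Theorem 1.* We use one *leaf model* for each leaf of the tree and one *holding model* for each pair $(x,a)$. Thus $m=O(|X||A|)$. Let $G$ be the least integer allowed by Lemma 1, and put

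$$s=\frac{\rho}{4\kappa},\qquad M_0=\lceil1/s\rceil,\qquad M=(\kappa+M_0)T+G+\Big\lceil\frac1s\log_2\frac{2m^2}{\varepsilon}\Big\rceil .$$

Each model $y$ is specified by a set $Z_y$ and an integer affine form

$$F_y(n)=F_y(0)-\sum_{e\in E_y}k_y(e)\,n(e).$$

Its kernel is given by Lemma 2, and its prior is $b_0(y)\propto2^{F_y(0)}$. By (1), up to step $T$ we have

$$b(y)\propto2^{\ell_y}\quad\text{with}\quad F_y(n)-\kappa T\le\ell_y\le F_y(n).\tag{5}$$

*Holding models.* Model $(x,a)$ has $Z=\{(x,a'):a'\ne a\}$ and $F=-3Mn_z+\Phi_{x,a}$, where

$$\Phi_{x,0}=M\Big(2H+1-2\sum_{a'\ne0}u(x,a')\Big),$$

$$\Phi_{x,a}=M\big(2u(x,a)-2H-1\big)-M_0\sum_{a'\ne a}u(x,a')\qquad(a\ne0).$$

Its exponent on transitions into $z$ is $3M$ at states other than $x$. It is $3M$ or $M$ on $(x,a)$, and at least $3M+M_0$ on $Z$.

*Leaf models.* Let $d$ be the depth of the tree. Let $\Lambda$ bound the absolute values of all scores on count vectors with total at most $T$. For a leaf $y$ whose path has scores $\sigma_1,\sigma_2,\dots$, put

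$$\Psi_y=M\sum_j(2\Lambda+1)^{d-j}\sigma_j .$$

The selected leaf has a value of $\Psi$ at least $M$ above that of any other leaf. Indeed, where the two paths part, say at depth $j$, it gains at least $M(2\Lambda+1)^{d-j}$. Afterwards it loses at most $2\Lambda M\sum_{i>j}(2\Lambda+1)^{d-i}$, which is smaller by exactly $M$.

Choose an integer $M_*\ge M+\max|\Psi|+\max|\Phi|$, where the maxima range over all models and the same count vectors. Leaf model $y$ has

$$F_y=-3Mn_z+\Psi_y+M_*(2K-1-2n_z),$$

and $Z_y$ consists of the pairs not used by the leaf's policy. The coefficients of $\Psi_y$ are at most $2\max|\Psi|$ in absolute value. So every exponent on a transition into $z$ is at least $5M$. By Lemma 3(ii), the other exponents, if any, lie on one set $I\times\{a\}\times\{x'\}$ and are at least $2M$. Lemma 2 therefore applies to all the models. All exponents can be taken polynomially bounded, which gives the claim on construction time.

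*Before $n_z$ reaches $K$.* The last term of $F_y$ is at least $M_*$. So the selected leaf has a value of $F$ at least $M$ above that of every other model. By (5) and Lemma 1, every optimal strategy follows the tree up to step $T$ or until $n_z=K$.

By Lemma 3, with probability at least $1-\varepsilon/2$ we reach $n_z=K$ at a step $t_0\le T$ at which (3) holds for an $\varepsilon$-optimal $\pi$. Condition on any such history up to $t_0$.

*At step $t_0$.* Let $W=\{(x,\pi(x)):x\in X\}$. By (3), $F+3Mn_z$ is at least $M-M_0T$ on $W$, and at most $-M$ on the other holding models. It is also at most $-M$ on the leaf models, whose last term is now $-M_*$. By (5),

$$\frac{b(y')}{b(y)}\le2^{-G}\Big(\frac{\varepsilon}{2m^2}\Big)^{1/s}\qquad\text{for all }y\in W,\ y'\notin W.\tag{6}$$

The policy $\pi$ is optimal in every model of $W$. Each pair $(x,a)$ with $a\ne\pi(x)$ has gap $\xi$ in model $(x,\pi(x))$. By Lemma 1, every optimal strategy plays $\pi$ for as long as all the ratios in (6) stay at most $2^{-G}$.

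*After step $t_0$.* Fix $y\in W$, $y'\notin W$ and a row $(x,\pi(x))$. In $y$, this row lies outside $Z_y$ and has exponent $3M$ or $M$. In $y'$, it either lies outside $Z_{y'}$ with exponent $3M$ in a holding model, or has exponent at least $3M+M_0$.

So either the two rows are identical, or the likelihood ratio $p_{y'}/p_y$ is at most $2^{-M_0}$ at $z$ and at most $2^\kappa$ elsewhere. In the second case, write $q=p^*(z|x,\pi(x))\ge\rho$. Then

$$E_{p^*}\big[(p_{y'}/p_y)^s\big]\le(1-q)2^{\rho/4}+q/2\le1+\rho/4-q/2\le1 .$$

Thus $(b(y')/b(y))^s$ is a nonnegative supermartingale under $p^*$ while $\pi$ is played. By Ville's maximal inequality and (6), the ratio ever exceeds $2^{-G}$ with probability at most $\varepsilon/(2m^2)$. A union bound over $(y,y')$ shows that $\pi$ is played forever, except with probability $\varepsilon/2$. □

Replacing $\gamma$ by 1 in the definition of $Q_h$ alone gives the same theorem with $\pi$ $\varepsilon$-optimal for long-run average reward.

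## Management of an Arbitrary System

We now drop the requirement that the real system be an MDP, and use much simpler models. Let the reward depend only on the state, with minimum 0 and maximum 1. The next state may depend on the whole past and on hidden variables, all described by a filtration $(\mathcal F_t)$.

A policy $\pi$ *sustains $g\in[0,1]$ with slack $D$* if there is an adapted process $h_t\in[0,D]$ such that

$$E\big[r(x_{t+1})+h_{t+1}-h_t\mid\mathcal F_t\big]\ge g\quad\text{whenever }a_t=\pi(x_t).$$

For example, in an MDP of diameter at most $D$, a policy that is greedy for the optimal bias function sustains the optimal average reward with slack $D$ (see Jaksch, Ortner, and Auer 2010).

**Theorem 2.** *For any $N$ policies, any $D\ge0$ and any $\gamma,\varepsilon\in(0,1)$, there is a positive hmMDP with fewer than $8N/\varepsilon$ models that has the following property. In every system in which one of these policies sustains $g$ with slack $D$, every optimal strategy satisfies $\liminf_t\frac1t\sum_{i\le t}r(x_i)\ge g-\varepsilon$ with probability at least $1-\varepsilon$.*

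Each model pairs a management option with a level of aspiration, in the spirit of Gilboa and Schmeidler (1996). The prior strongly favours the higher levels.

*Proof.* Let $q_\lambda(x)=e^{\lambda r(x)-\psi(\lambda)}$ be a distribution on $X$. Its mean reward $\psi'(\lambda)$ increases from 0 to 1. Let $\theta_j=1-j\varepsilon/(8N)$ run over the values in $(0,1)$, and define $\lambda_j$ by $\psi'(\lambda_j)=\theta_j$. Let $\pi_j$ cycle through the $N$ policies.

In model $j$, row $(x,a)$ is $q_{\lambda_j}$ if $a=\pi_j(x)$, and $q_{\lambda_j-\zeta}$ otherwise, for a small $\zeta>0$. The optimal value of this model is $r$ plus a constant, and $\pi_j$ is its unique optimal policy. Put

$$\tau_j=\frac{\psi(\lambda_j)-\psi(\lambda_{j+1})}{\lambda_j-\lambda_{j+1}}\in(\theta_{j+1},\theta_j),\qquad d_j(t)=\frac{\ln\big(b_t(j+1)/b_t(j)\big)}{\lambda_j-\lambda_{j+1}} .$$

Choose $0<\omega\le\varepsilon/16$ with $4\omega\le\tau_{j-1}-\tau_j$ for all $j$. Take $\zeta$ so small that every increment of $d_j$ is within $\omega$ of $\tau_j-r(x_{t+1})$. Choose the prior so that $d_j(0)=-jP$, for a large $P$. Then

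$$d_{j-1}(t)-d_j(t)\ge P+2\omega t\quad\text{for all }j,t.\tag{7}$$

By (7) and Lemma 1, there is a $G'>0$, independent of $P$, such that the strategy plays $\pi_j$ whenever $d_{j-1}\ge G'$ and $d_j\le-G'$.

We may assume $g>\varepsilon$. The interval $[g-3\varepsilon/4,\,g-\varepsilon/4]$ contains at least $4N$ of the $\theta_i$. So there is a $j$ such that $\pi_j$ is the sustaining policy and $\theta_{j-1},\theta_j,\theta_{j+1}$ lie in this interval. If $d_j(t)\le-G'$ for all $t$, then $\sum_{i\le t}r(x_i)\ge(\tau_j-\omega)t-jP$, which gives the theorem.

Otherwise, let $t$ be the first time with $d_j(t)>-G'$, and let $t'$ be the last time up to $t$ with $d_{j-1}(t')<G'$. By (7), $d_j(t'+1)\le G'+2-P-2\omega t'$. For $P\ge2G'+2$ this forces $t'+1<t$. The policy $\pi_j$ is played at steps $t'+1,\dots,t-1$. Over these steps $d_j-h$ rises by more than $P+2\omega t'-2G'-2-D$.

While $\pi_j$ is played, the increments of $d_j-h$ are bounded by $D+2$ in absolute value and have conditional mean at most $\tau_j+\omega-g\le-\varepsilon/8$. By Hoeffding's lemma, $e^{\alpha(d_j-h)}$ is then a supermartingale for $\alpha=\varepsilon/(4(D+2)^2)$. Summing Ville's inequality over $t'$, the failure probability is at most

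$$\sum_{t'\ge0}e^{-\alpha(P+2\omega t'-2G'-2-D)},$$

which is below $\varepsilon$ for $P$ large. □

## Discussion

Under the hypotheses of Theorem 1, an hmMDP needs neither the true model nor any model close to it in order to learn to manage well. A constant number of models per state-action pair is enough at every accuracy. For state-dependent rewards, Theorem 2 supports the recommendation of Chadès et al. (2012) more directly: one model per management option and aspiration level works in any system in which some option sustains its reward with the assumed slack.

These results describe what the hmMDP formalism can achieve. They do not improve on the sample complexity of reinforcement learning algorithms, for which polynomial bounds have long been known (Kearns and Singh 2002). In Theorem 1, the constant $C$ and the degree of $T$ are large, and the models give some transitions exponentially small probabilities. The guarantee concerns behaviour after the learning period, and says nothing about Bayes-optimality over short horizons. It also assumes exactly optimal actions, although along the run these can be read off the tree and the policy it outputs.

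Three questions remain open. We have no lower bound showing that the number of models must grow like $|X||A|$. For MDPs of bounded diameter with zero transition probabilities and state-dependent rewards, Theorem 2 needs $O(|A|^{|X|}/\varepsilon)$ models, and we do not know whether polynomially many suffice. Finally, we do not know how small a universal set can be when every model must be ecologically plausible.
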